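# Auditing Least Squares Regression to Within One Example

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *auditing* problem for least squares: given $n$ examples in $d$ dimensions, find the fewest examples whose deletion overturns the sign of a chosen regression coefficient. The best previous algorithm for arbitrary data solved only a fractional relaxation of this problem, and took time $n^{O(d^3)}$ against a conditional lower bound of $n^{\Omega(d)}$. We give an algorithm for the original problem that runs in polynomial time for every fixed $d$ and deletes at most *one* more example than necessary. This error is optimal unless P = NP: the exact problem is NP-hard already for one covariate and an intercept. We also solve the fractional relaxation exactly in time $n^{O(d)}$, matching the lower bound. Finally, under the Exponential Time Hypothesis, time $n^{o(d)}$ does not suffice even to distinguish a conclusion that is overturned by $n^{0.01}$ deletions from one that survives any $n-d$ deletions.

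## 1 Introduction

In fields such as development economics, the conclusion of a study is often the sign of one regression coefficient. Broderick, Giordano and Meager (2020) found that several prominent conclusions of this kind can be reversed by deleting less than one percent of the data. One would therefore like to report, along with a regression, how many deletions it can withstand. The same question arises in data attribution, where one seeks the training examples that are jointly most responsible for a prediction.

Let $k^*$ denote the least number of deletions that overturns the conclusion. Exhaustive search finds $k^*$ in time about $n^{k^*}$, which is exponential when $k^*$ is a constant fraction of $n$. Moitra and Rohatgi (2023) began the study of algorithms with guarantees when the dimension $d$ is small. They considered a relaxation in which an example may be deleted partially, and gave an exact algorithm for its optimum $k^f$ that runs in time $n^{O(d^3)}$. They also showed that time $n^{o(d)}$ is impossible under the Exponential Time Hypothesis (ETH), and gave faster additive approximations under anti-concentration assumptions on the data.

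Their work leaves three questions open. How well can we compute $k^*$ itself in fixed dimension? What is the right exponent for $k^f$? And can approximation avoid that exponent on arbitrary data? We answer all three.

1. For every fixed $d$, we find in polynomial time at most $k^*+1$ examples whose deletion overturns the conclusion (Theorem 9). Computing $k^*$ exactly is NP-hard for every $d\ge2$ (Theorem 12).
2. We compute $k^f$ exactly in time $n^{O(d)}$. In the same time we find a solution with at most $k^*+d-1$ deletions (Theorem 6).
3. Under ETH, for any $\epsilon>0$, no algorithm running in time $n^{o(d)}$ distinguishes $k^*\le n^\epsilon$ from $k^f>n-d$ (Theorem 14).

Our algorithms make no assumptions about the data. In particular, the design may be ill-conditioned or become singular after the deletions. They also yield a guarantee for selecting a most influential subset (Corollary 11), and an exact algorithm for the fractional problem for statistical significance (Corollary 8).

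Both algorithms describe an unknown set of examples by a few indices and try every such description. Juba (2017) enumerated linear programming bases in this way for conditional regression, and Hainline, Juba, Le and Woodruff (2019) enumerated sparsifiers of an unknown set of rows. We use both devices. An approximation of the loss does not determine the sign of a coefficient, however, so our sparsifier has a different job. It marks out the examples that are *flexible*, meaning that the effect of adding or deleting many copies of one can be reproduced by reweighting the data. Outside the flexible examples, an optimal solution has a short description. On the flexible examples, its optimality forces the objective to be almost linear, so that one extra deletion pays for all the rounding.

### 1.1 Relationship to other work

The closest work is that of Moitra and Rohatgi (2023), discussed above. Their lower bound concerns exact computation. Under a strong anti-concentration assumption, they approximate $k^f$ to within $\epsilon n$ in time whose exponent on $n$ does not depend on $d$. Theorem 14 shows that such a result needs some assumption on the data.

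Freund and Hopkins (2023) compute $k^*$ exactly for special designs, such as a single binary treatment variable. Theorem 12 shows that, unless P = NP, this cannot extend to a single real-valued treatment. Freund and Hopkins, and later Rubinstein and Hopkins (2025), also give practical methods for certifying lower bounds on $k^*$. These apply in higher dimensions than our algorithms could, but are not guaranteed to be close to $k^*$ on arbitrary data.

Upper bounds on $k^*$ are usually obtained from influence functions or greedy deletion. Hu et al. (2024) and Huang et al. (2024) show that such methods can fail even for least squares.

Finally, Brown, Laddha and Singh (2024) guess a few vectors of an optimal solution and then round a relaxation, obtaining an approximation scheme for experimental design in constant dimension. Their objectives tolerate a small spectral error, whereas the sign of a coefficient does not. Our last step is the pipage rounding of Ageev and Sviridenko (2004). The convexity that this method normally requires fails here, and Lemma 10 supplies a replacement.

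## 2 Preliminaries

We first define the task, and then collect the tools for describing a set of examples concisely.

### 2.1 The auditing task

The input consists of examples $(x_i,y_i)\in\mathbb Q^d\times\mathbb Q$ for $i\in[n]$, with $n\ge \max(d,2)$, a nonzero vector $c\in\mathbb Q^d$, and a threshold $\theta\in\mathbb Q$. The conclusion under audit is $\langle c,\beta\rangle>\theta$. The sign of a coefficient is the case $c=e_1$, $\theta=0$. Running times suppress a factor polynomial in the bit length of the input.

A *weighting* is a vector $w\in[0,1]^n$, and its *cost* is $\sum_i(1-w_i)$. We identify a set of *retained* examples with its indicator vector. Put
$$G(w)=\sum_i w_ix_ix_i^\top,\qquad h(w)=\sum_i w_iy_ix_i,\qquad r_i(\beta)=y_i-\langle x_i,\beta\rangle .$$
The weighted least squares solutions form the nonempty set
$$\mathrm{OLS}(w)=\{\beta:G(w)\beta=h(w)\}=\Big\{\beta:\sum_iw_ir_i(\beta)x_i=0\Big\}.$$

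**Definition 1 (Auditing).** A weighting $w$ is *overturning* if some $\beta\in\mathrm{OLS}(w)$ has $\langle c,\beta\rangle\le\theta$. The *stability* $k^*$ is the least cost of an overturning set. The *fractional stability* $k^f\le k^*$ is the infimum of the costs of overturning weightings.

If $c$ is not in the range of $G(w)$, then $\langle c,\beta\rangle$ takes every real value on $\mathrm{OLS}(w)$, and so $w$ is overturning. Otherwise it takes a single value. Thus we can test a given set by linear algebra. Moitra and Rohatgi ask for $\langle c,\beta\rangle=\theta$ instead of an inequality. Our results on $k^f$ hold for that variant too, as we note in the proofs.

The following consequence of the rank-one update formula lets us round one weight at a time.

**Lemma 2.** *If $w$ is overturning and $0<w_j<1$, then $w$ remains overturning under at least one of the changes $w_j\leftarrow0$ and $w_j\leftarrow1$.*

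**Proof.** Take $\beta\in\mathrm{OLS}(w)$ with $\langle c,\beta\rangle\le\theta$, and let $r=r_j(\beta)$. If $r=0$, then $\beta$ is a solution for every value of $w_j$. So suppose $r\ne0$.

Since $w_j>0$, there is a $v$ with $G(w)v=x_j$. Let $\ell=\langle x_j,v\rangle=v^\top G(w)v\ge0$. Then
$$\sum_{i\ne j}w_i\langle x_i,v\rangle^2=\ell-w_j\ell^2,$$
so $w_j\ell\le1$. If equality held, $v$ would be orthogonal to every other $x_i$ of positive weight. Taking the inner product of the normal equations with $v$ would then give $r=0$. Hence $w_j\ell<1$.

After $t$ is added to $w_j$, the vector $\beta+sv$ satisfies the normal equations provided $s(1+t\ell)=tr$. For both $t=-w_j$ and $t=1-w_j$ we have $1+t\ell>0$, and the two resulting values of $s$ have opposite signs. One of them satisfies $s\langle c,v\rangle\le0$. ∎

We also use standard algorithms from real algebraic geometry.

**Theorem 3 (Renegar 1992; Basu, Pollack and Roy 1996).** *Given $s$ rational polynomials of degree at most $\Delta$ in $p$ variables, where $\Delta\ge2$, the following can be done in time $(s\Delta)^{O(p)}$ times a polynomial in the input length:*

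1. *list the sign vectors that the polynomials attain on $\mathbb R^p$;*
2. *given a set defined by sign conditions on the polynomials, decide whether it is empty, and compute exactly the infimum of a rational linear function on it.*

### 2.2 Describing a weighting by a basis

Let $v_1,\dots,v_n$ be vectors and let $I\subseteq[n]$. A *basis of $I$* is a set $B\subseteq I$ whose vectors form a basis of $\mathrm{span}\{v_i:i\in I\}$. For $i\in I\setminus B$, write
$$v_i=\sum_{b\in B}\alpha_{ib}v_b,\qquad \delta^i=e_i-\sum_{b\in B}\alpha_{ib}e_b\in\mathbb R^n .$$
Write $\delta\succ0$ if the first nonzero entry of $(\sum_l\delta_l,\delta_1,\dots,\delta_n)$ is positive, and define
$$K_I(B)=\{i\in I\setminus B:\delta^i\succ0\}.$$
The next lemma is the lexicographic rule of linear programming. Geometrically, it is a tiling of a zonotope by parallelepipeds (Shephard 1974).

**Lemma 4.** *For every $w\in[0,1]^I$ there are a basis $B$ of $I$ and a vector $w'\in[0,1]^I$ such that*
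$$\sum_{i\in I}w'_iv_i=\sum_{i\in I}w_iv_i,\qquad \sum_{i\in I} w'_i\ge\sum_{i\in I} w_i,$$
*and $w'$ agrees with the indicator of $K_I(B)$ on $I\setminus B$.*

**Proof.** Let $a=\sum_iw_iv_i$ and $P=\{u\in[0,1]^I:\sum_iu_iv_i=a\}$. Put $\omega_l=1+\varepsilon^l$. Choose $\varepsilon>0$ so small that the sign of $\langle\omega,\delta\rangle$ is the sign of $\delta$ under $\succ$ for every $\delta^i$ of every basis, and for every difference of two distinct vertices of $P$. There are finitely many such vectors. Let $w'$ be a vertex maximizing $\langle\omega,\cdot\rangle$ over $P$. By the choice of $\varepsilon$, it also maximizes the sum of the coordinates.

The dual program minimizes
$$\langle\lambda,a\rangle+\sum_{i\in I}\max\{0,\omega_i-\langle\lambda,v_i\rangle\}$$
over $\lambda\in\mathrm{span}\{v_i:i\in I\}$. This function is bounded below, and it is affine on each cell of the arrangement of the hyperplanes $\langle\lambda,v_i\rangle=\omega_i$. Their normals span the space, so the minimum is attained at a vertex $\lambda$ of the arrangement.

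Thus $\langle\lambda,v_b\rangle=\omega_b$ for all $b$ in some basis $B$. For $i\notin B$ we get $\omega_i-\langle\lambda,v_i\rangle=\langle\omega,\delta^i\rangle\ne0$. By complementary slackness, $w'_i=1$ if this number is positive and $w'_i=0$ if it is negative. ∎

### 2.3 Sparsification

Given vectors $p_1,\dots,p_n\in\mathbb R^D$ and a set $A\subseteq[n]$, let
$$T(A)=\Big\{j\in[n]:p_j=\sum_{b\in A}\gamma_bp_b\text{ for some }\gamma\text{ with }\|\gamma\|_2\le1\Big\}.$$
This set can be computed by linear algebra. The sparsifiers we need are the *volumetric spanners* of Hazan and Karnin (2016). We include the exchange argument of Bhaskara, Mahabadi and Vakilian (2023) for completeness.

**Lemma 5.** *Every $I\subseteq[n]$ has a subset $A$ with $|A|\le2D$ and $I\subseteq T(A)$.*

**Proof.** If $|I|\le2D$, take $A=I$. Otherwise, work in the span of $\{p_i:i\in I\}$, which has dimension $s\le D$. Choose $A\subseteq I$ of size $2D$ maximizing the determinant of $M=\sum_{b\in A}p_bp_b^\top$, and put $\ell_{ij}=p_i^\top M^{-1}p_j$.

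Exchanging $b\in A$ for $j\in I\setminus A$ multiplies the determinant by $(1-\ell_{bb})(1+\ell_{jj})+\ell_{bj}^2$, which is therefore at most $1$. Sum over $b$, using $\sum_b\ell_{bb}=s$ and $\sum_b\ell_{bj}^2=\ell_{jj}$. This gives $(2D-s+1)\ell_{jj}\le s$, so $\ell_{jj}\le1$. The coefficients $\gamma_b=\ell_{bj}$ now show that $j\in T(A)$. Clearly $A\subseteq T(A)$ as well. ∎

## 3 The enumeration algorithms for fractional and integral stability

We begin with the fractional problem. If we knew the final coefficient vector $\beta$, the normal equations would be linear in $w$, and Lemma 4 would describe a best weighting by a basis of at most $d$ examples. The set $K_{[n]}(B)$ depends on $\beta$, but only through the signs of a few polynomials in $d$ variables. So we can list the possibilities without knowing $\beta$.

> **Algorithm 1: Basis Search**
>
> **Input:** the examples, $c$ and $\theta$.
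>
> 1. Form the list of Lemma 7 below for the vectors $v_i(\beta)=r_i(\beta)x_i$.
> 2. For each pair $(B,K)$ in the list:
>    - Compute the infimum cost of an overturning weighting that is $1$ on $K$ and $0$ outside $K\cup B$.
>    - Test whether $K\cup B'$ is overturning, for every $B'\subseteq B$.
> 3. Return the smallest infimum and the largest overturning set found.

**Theorem 6 (Fractional stability).** *Algorithm 1 runs in time $n^{O(d)}$ and returns $k^f$. If some overturning weighting has cost at most an integer $k$, then the returned set has cost at most $k+d-1$. In particular, its cost is at most $k^*+d-1$.*

We state the enumeration step in slightly greater generality than the theorem requires.

**Lemma 7.** *Let $v_1(\xi),\dots,v_n(\xi)\in\mathbb R^m$ have entries that are rational polynomials of degree at most $4$ in $\xi\in\mathbb R^p$, where $m,p=O(d)$. In time $n^{O(d)}$ we can list pairs $(B,K)$ of disjoint sets with $|B|\le m$, such that the list contains $(B,K_{[n]}(B))$ for every $\xi$ and every basis $B$ of the vectors $v_i(\xi)$.*

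**Proof.** Enumerate the sets $B\subseteq[n]$ and $\Gamma\subseteq[m]$ with $|B|=|\Gamma|$. Let $M(\xi)$ be the minor with columns $v_b(\xi)$, $b\in B$, and rows $\Gamma$, taking the empty minor to be $1$. Let $M_{ib}(\xi)$ be the same minor with $v_b$ replaced by $v_i$.

If $B$ is a basis at $\xi$, then $M(\xi)\ne0$ for some $\Gamma$, and Cramer's rule gives $\alpha_{ib}=M_{ib}/M$. Hence $K_{[n]}(B)$ is determined by the signs of the polynomials $M$, $M_{ib}$ and $M-\sum_bM_{ib}$. There are $O(nd)$ of these, each of degree $O(d)$. Theorem 3 lists their sign vectors in time $n^{O(d)}$. We output the pair determined by each sign vector in which $M\ne0$. ∎

**Proof of Theorem 6.** Each infimum in step 2 involves at most $2d$ variables, namely $\beta$ and the weights on $B$, and $O(d)$ constraints of degree at most two. Theorem 3 computes it in time $d^{O(d)}$. This gives the running time. Each infimum is clearly at least $k^f$.

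Let $w$ be overturning, with witness $\beta$. Apply Lemma 4 to the vectors $r_i(\beta)x_i$. The resulting $w'$ costs no more than $w$ and still has $\beta\in\mathrm{OLS}(w')$. By Lemma 7, it is among the weightings considered in step 2. So the smallest infimum is $k^f$. Since $\beta$ itself is preserved, this argument also applies with the constraint $\langle c,\beta\rangle=\theta$.

Now suppose that $w$ has cost at most $k$. If $w'$ is integral, it is one of the sets tested. Otherwise it has at most $k-1$ zero coordinates and at most $d$ fractional ones, all in $B$. Rounding these by Lemma 2 gives an overturning set of cost at most $k-1+d$, and this set is tested. ∎

The same list handles statistical significance. For $\beta\in\mathrm{OLS}(w)$ and $u$ with $G(w)u=c$, the heteroskedasticity-robust standard error $\mathrm{se}\geq 0$ of $\langle c,\beta\rangle$ is given by
$$\mathrm{se}^2=\sum_iw_ir_i(\beta)^2\langle x_i,u\rangle^2.$$

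**Corollary 8.** *For any rational critical value $z$, the infimum cost of a weighting that admits such $\beta,u$ with $\langle c,\beta\rangle-\theta\le z\cdot\mathrm{se}$ can be computed in time $n^{O(d)}$.*

**Proof.** Use the vectors
$$v_i(\beta,u)=\big(r_i(\beta)x_i,\ \langle x_i,u\rangle x_i,\ r_i(\beta)^2\langle x_i,u\rangle^2\big)$$
in Lemmas 4 and 7. Preserving their weighted sum preserves $\beta$, $u$ and $\mathrm{se}$. Each listed pair again leaves $O(d)$ constraints of bounded degree in $O(d)$ variables. ∎

We now turn to our main result. The loss of $d-1$ above arises because Lemma 2 may round every fractional weight down. To avoid this, we arrange that only flexible examples are ever fractional.

Let $D=(d+1)(d+2)/2$, and represent example $i$ by the nonzero vector
$$p_i=(1,\ x_ix_i^\top,\ y_ix_i)\in\mathbb R^D,$$
listing each entry of the symmetric matrix once. The *moment vector* $\mu(w)=\sum_iw_ip_i$ determines both the cost of $w$ and the set $\mathrm{OLS}(w)$. For the rest of this section, bases and the sets $K_I(B)$ and $T(A)$ refer to the vectors $p_i$. Put
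$$\rho=400D,\qquad \Lambda=\lceil\rho\sqrt{2D}\,\rceil .$$

> **Algorithm 2: Sparsifier Search**
>
> **Input:** the examples, $c$ and $\theta$.
>
> 1. For every $A\subseteq[n]$ with $|A|\le2D$, put $T=T(A)$ and perform step 2.
> 2. For every basis $B_0$ of $[n]$, every basis $B_1$ of $T$, and every $E\subseteq[n]$ with $|E|\le4D\Lambda+2D$, test whether the following set is overturning:
> $$\Big(\big(K_{[n]}(B_0)\setminus T\big)\cup K_T(B_1)\Big)\,\triangle\,E .$$
> 3. Return the largest overturning set found.

**Theorem 9 (Auditing to within one example).** *Algorithm 2 runs in time $n^{O(d^5)}$ and returns an overturning set of cost at most $k^*+1$.*

The proof uses a rounding lemma for *multi-affine* polynomials, that is, polynomials of degree at most one in each variable. It says that a multi-affine polynomial that is positive on a large half-ball is so nearly linear near the center that one unit of slack suffices for rounding.

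**Lemma 10.** *Let $2\le q\le D$, and let $F:\mathbb R^q\to\mathbb R$ be multi-affine. Let $u\in[0,1]^q$ have $F(u)\le0$ and an integer coordinate sum $\sigma\ge1$. Suppose that*
$$F(v)>0\quad\text{whenever}\quad\|v-u\|_1\le200D\ \text{ and }\ \sum_jv_j\ge\sigma+D-1 .$$
*Then $F(v)\le0$ for some $v\in\{0,1\}^q$ with $\sum_jv_j=\sigma-1$.*

**Proof.** Let
$$P=\Big\{v\in[0,1]^q:\ \sum_jv_j\ge\sigma-1,\ F(v)\le0\Big\}.$$
We first bound the derivatives of $F$ on $P$. Fix $v\in P$ and $i\ne j$, and write $F_i,F_j,F_{ij}$ for the partial derivatives at $v$. Since $F$ is multi-affine,
$$F(v+se_i+te_j)=F(v)+sF_i+tF_j+stF_{ij}.$$
Put $M=48D$. As $\|v-u\|_1\le D$ and $F(v)\le0$, the hypothesis gives
$$sF_i+tF_j+stF_{ij}>0\qquad\text{whenever } s+t\ge D\text{ and }|s|+|t|\le4M .$$
We use the following choices of $(s,t)$.

- The choices $(D,0)$ and $(0,D)$ give $F_i,F_j>0$.
- The choice $(2M,2M)$ gives $F_{ij}>-(F_i+F_j)/(2M)$.
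- The choice $(2M,-M)$ gives $F_{ij}<F_i/M$.
- The choice $(-D,2D)$ gives $F_i<2F_j-2DF_{ij}<2F_j+(F_i+F_j)/48$, and hence $F_i<3F_j$.

By symmetry, also $F_j<3F_i$. So throughout $P$, for all $i\ne j$,
$$0<F_i<3F_j,\qquad |F_{ij}|\le\frac{2F_i}{M}=\frac{F_i}{24D}.\tag{1}$$

Let $g=\min_iF_i(u)>0$. By (1), and since $F_{ii}=0$, the function $\log F_i$ changes by at most $1/8$ along any path in $P$ of $\ell_1$-length at most $3D$. On such a path starting at $u$, therefore,
$$g/2\le F_i\le6g\quad\text{for all }i.\tag{2}$$

We build such a path in two phases. First, decrease coordinates one at a time, staying in the cube, until their sum is $\sigma-1$. Along each move $F$ decreases linearly, so the path stays in $P$. By (2), this phase ends with $F\le-g/2$.

Second, while the current point $v$ is not integral, choose two fractional coordinates $i,j$. They exist because the sum is an integer. Name them so that $F_i\le F_j$, and move along $e_i-e_j$ until one of them becomes integral. For each $t\in[0,1]$ on this move, (1) and (2) at the starting point $v$ give
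$$F(v+te_i-te_j)=F(v)+t(F_i-F_j)-t^2F_{ij}\le F(v)+\frac g{4D}.$$
There are at most $D$ such moves, and the whole path has length at most $1+2D\le3D$. By induction, $F\le-g/4$ throughout the second phase. So the path stays in $P$, and it ends at the required point. ∎

**Proof of Theorem 9.** The algorithm tests $n^{O(D\Lambda)}=n^{O(d^5)}$ sets. We must show that one of them is overturning and has cost at most $k^*+1$.

Let $K$ be an overturning set of cost $k^*$, and put
$$\mu^*=\mu(K),\qquad Z=\{\mu(w):w\in[0,1]^n\},\qquad C=\{\nu:\mu^*+\nu\in Z\text{ and }\mu^*-\nu\in Z\}.$$
The set $C$ is convex and symmetric, and it contains $0$.

*The flexible examples.* Let $T_0=\{j:\Lambda p_j\in C\}$. Let $A\subseteq T_0$ be given by Lemma 5, and put $T=T(A)\supseteq T_0$. For $j\in T$ we have $p_j=\sum_{b\in A}\gamma_bp_b$ with $\|\gamma\|_1\le\sqrt{2D}\le\Lambda/\rho$. By the convexity and symmetry of $C$,
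$$\rho\,p_j\in C\qquad\text{for all }j\in T.\tag{3}$$

*Outside $T$, the set $K$ has a short description.* Apply Lemma 4 to $K$ with $I=[n]$. We obtain a basis $B_0$ and a weighting $w^0$ that has $\mu(w^0)=\mu^*$ and agrees with $K_{[n]}(B_0)$ outside $B_0$. Let
$$Q=\big(K\,\triangle\,K_{[n]}(B_0)\big)\setminus(T\cup B_0).$$
We claim that $|Q|\le4D\Lambda$. The average of $w^0$ and the indicator of $K$ has moment vector $\mu^*$ and equals $1/2$ on $Q$. Hence
$$\sum_{i\in Q}t_ip_i\in C\qquad\text{whenever all }|t_i|\le1/2.\tag{4}$$

Suppose that $|Q|>4D\Lambda$. Apply Lemma 5 to $Q$, remove the resulting set, and repeat, obtaining disjoint sets $A_1,\dots,A_{2\Lambda}\subseteq Q$. Some $j\in Q$ is left over. For every $l$, the vector $p_j$ is a combination of the vectors of $A_l$ with coefficients in $[-1,1]$. Adding these $2\Lambda$ representations and halving, we get $\Lambda p_j\in C$ by (4). Then $j\in T_0\subseteq T$, contrary to the definition of $Q$. This proves the claim.

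*Inside $T$, we replace $K$ by a weighting with a short description.* Apply Lemma 4 to $K\cap T$ with $I=T$, obtaining a basis $B_1$ and new weights on $T$. Let $w$ have these weights on $T$ and agree with $K$ elsewhere. Then $\mu(w)=\mu^*$, so $w$ is overturning and has cost $k^*$.

Outside $Q\cup B_0\cup B_1$, the weighting $w$ is the indicator of $(K_{[n]}(B_0)\setminus T)\cup K_T(B_1)$. Its set $J$ of fractional coordinates lies in $B_1\subseteq T$. Since $|Q\cup B_0\cup B_1|\le4D\Lambda+2D$, the algorithm tests *every* rounding of $w$. It remains to find a good one.

*Rounding.* If $J$ is empty, we are done. Otherwise let $u=(w_j)_{j\in J}$. The cost of $w$ is an integer, so $\sigma=\sum_ju_j$ is a positive integer, and $2\le|J|\le D$.

Let $V$ be the range of $G(w)$, which is the span of the $x_i$ with $w_i>0$. If $c\notin V$, round all of $J$ up. The range is unchanged, so the resulting set is overturning, and its cost is at most $k^*$. We may therefore assume that $c\in V$.

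For $v\in\mathbb R^J$, let $w[v]$ be $w$ with $u$ replaced by $v$. This vector may lie outside $[0,1]^n$. Nevertheless, (3) gives
$$\mu(w[v])=\mu^*+\sum_{j\in J}(v_j-u_j)p_j\in Z\qquad\text{whenever }\|v-u\|_1\le\rho.\tag{5}$$
That is, some genuine weighting has the same moments as $w[v]$.

Write $G_v$ and $h_v$ for $G(w[v])$ and $h(w[v])$. Express them and $c$ in orthonormal coordinates on $V$, and define
$$F(v)=-\det\begin{pmatrix}G_v&h_v\\c^\top&\theta\end{pmatrix}.$$
Each $v_j$ enters this matrix through a term of rank at most one, so $F$ is multi-affine.

Suppose that $\|v-u\|_1\le\rho/2=200D$. By (5), $G_{2v-u}$ is positive semidefinite. So $G_v=(G_u+G_{2v-u})/2$ is positive definite on $V$, and
$$F(v)=\det(G_v)\,\big(c^\top G_v^{-1}h_v-\theta\big).$$
Consequently, a weighting with moments $\mu(w[v])$ is overturning if and only if $F(v)\le0$. In particular, $F(u)\le0$.

Suppose in addition that $\sum_jv_j\ge\sigma+D-1$. Since $D-1\ge d$, the weighting provided by (5) has cost at most $k^*-d$. If it were overturning, Theorem 6 would give an overturning set of cost at most $k^*-1$, which is impossible. Hence $F(v)>0$.

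The hypotheses of Lemma 10 thus hold. It gives $v\in\{0,1\}^J$ with $\sum_jv_j=\sigma-1$ and $F(v)\le0$. As $\|v-u\|_1\le D$, the set $w[v]$ is overturning, and its cost is $k^*+1$. ∎

The sets tested by Algorithm 2 do not depend on $c$ or $\theta$. So the same list serves when the number of deletions is fixed and we wish to move a coefficient or a prediction as far as possible. For a set $K$, let $\varphi_c(K)=\inf\{\langle c,\beta\rangle:\beta\in\mathrm{OLS}(K)\}$.

**Corollary 11 (Most influential subsets).** *Given $k$ and $c$, we can find in time $n^{O(d^5)}$ a set $K'$ of cost at most $k+1$ such that $\varphi_c(K')\le\varphi_c(K)$ for every set $K$ of cost at most $k$.*

**Proof.** Minimize $\varphi_c$ over the listed sets of cost at most $k+1$. If $K$ has cost at most $k$, then for every real $\theta\ge\varphi_c(K)$ the proof of Theorem 9 shows that this minimum is at most $\theta$. ∎

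## 4 Lower bounds

We first show that the extra deletion in Theorem 9 is necessary. For $d=1$, Theorem 6 computes $k^*$ exactly, and this is the only tractable dimension unless P = NP.

**Theorem 12 (Exact auditing).** *Computing $k^*$ is NP-hard for the sign of the slope in a regression on one covariate and an intercept. Hence it is NP-hard for every fixed $d\ge2$.*

**Proof.** Given integers $a_1,\dots,a_{2m}$, not all zero, it is NP-hard to decide whether some $m$ of them sum to zero. This is Partition with parts of equal size (Garey and Johnson 1979, problem SP12), after subtracting the mean and clearing denominators.

Let $\delta=1/(4\sum_ia_i^2)$. We use covariates $x=(t,1)$ and the following $11m$ points $(t,y)$:

- the $2m$ *item* points $\big(1+\delta a_i,\ 1/(1+\delta a_i)\big)$;
- $m$ copies of $(-1,1)$, $2m$ copies of $(0,-1)$, and $6m$ copies of $(0,0)$.

Consider a retained set $K$ of cost at most $m$. It contains an item point and a copy of the origin, so the slope is unique. The slope has the sign of
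$$\Phi=|K|\sum_Kty-\sum_Kt\,\sum_Ky .$$
Suppose that $m-s$ item points are deleted, so that at most $s$ other points are deleted.

First let $1\le s\le m$. Item points have $ty=1$ and all other points have $ty\le0$. The sum of $ty$ over all the points is $m$, so $\sum_Kty\ge s$. In each coordinate, the deviations of the item points from $(1,1)$ total at most $1$ in absolute value. Hence $|\sum_Kt|$ and $|\sum_Ky|$ are at most $2s+1\le3s$. It follows that $\Phi\ge10ms-9s^2>0$.

Now let $s=0$, so that exactly $m$ item points and nothing else are deleted. Let $S=\sum a_i$ and $R=\sum a_i^2/(1+\delta a_i)$, both summed over the retained items. Then
$$\sum_Kty=0,\qquad\sum_Kt=\delta S,\qquad\sum_Ky=-\delta S+\delta^2R,$$
and so $\Phi=\delta^2S(S-\delta R)$. Since $S$ is an integer and $0\le\delta R\le1/3$, we have $\Phi\le0$ if and only if $S=0$.

Thus $k^*\le m$ if and only if the given instance has a solution. For $d>2$, append covariates that are identically zero. ∎

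We next show that the exponent in Theorem 6 is needed even for the crudest approximation. The $d$-SUM problem asks whether some $d$ of $N$ given integers sum to zero.

**Theorem 13 (Pătraşcu and Williams 2010).** *Under ETH, $d$-SUM on $N$ integers of $O(d\log N)$ bits cannot be solved in time $N^{o(d)}$.*

Our reduction uses the moment curve with its second-highest power omitted, which Erickson (1999) used for lower bounds on detecting degeneracies.

**Theorem 14 (Approximate auditing).** *Fix $\epsilon\in(0,1)$. Under ETH, no algorithm running in time $n^{o(d)}$ distinguishes inputs with $k^*\le n^\epsilon$ from inputs with $k^f\ge n-d+1$, even for $c=e_1$ and $\theta=0$.*

**Proof.** Let $a_1,\dots,a_N$ be an instance of $d$-SUM with $2\le d\le N$, and let $n=\max\{2N,\lceil N^{1/\epsilon}\rceil\}$. For $i>N$, put $a_i=1+d\max_{j\le N}|a_j|$. These padding numbers belong to no solution. Define
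$$t_i=a_i-\frac{n+i}{4dn}.$$
Any two of the $t_i$ differ by at least $1/(4dn)$. For a $d$-element set $B$, the sum $s_B=\sum_{i\in B}t_i$ lies in $\sum_{i\in B}a_i+[-\frac12,-\frac14]$. Therefore $s_B\ne0$, and
$$s_B(s_B+1)\le-\tfrac3{16}\ \text{ if }\sum_{i\in B}a_i=0,\qquad s_B(s_B+1)>0\ \text{ otherwise}.\tag{6}$$

Let $\eta_i=1$ for $i\le N$ and $\eta_i=\eta$ for $i>N$, where $\eta\in(0,1)$ is chosen below. The examples are
$$x_i=\eta_i\,(t_i^d,\ t_i^{d-2},\ t_i^{d-3},\dots,1),\qquad y_i=\eta_i\,(t_i^d+t_i^{d-1}).$$

Let $W_B\ne0$ be the determinant of the rows $\eta_i(t_i^{d-1},t_i^{d-2},\dots,1)$ for $i\in B$. The polynomial $\prod_{i\in B}(t-t_i)=t^d-s_Bt^{d-1}+\cdots$ vanishes at these $t_i$. So the rows $x_i$, $i\in B$, have determinant $s_BW_B$. Replacing their first column by the labels gives determinant $(s_B+1)W_B$.

Write $w^B=\prod_{i\in B}w_i$. By the Cauchy–Binet formula and Cramer's rule, every weighting with at least $d$ positive entries has a unique least squares solution, with
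$$\beta_1=\frac{\sum_Bw^B\,W_B^2\,s_B(s_B+1)}{\sum_Bw^B\,W_B^2\,s_B^2}.\tag{7}$$

If the instance has no solution, then (7) is positive by (6). Every overturning weighting then has fewer than $d$ positive entries, so $k^f\ge n-d+1$.

Suppose instead that $B^*$ is a solution. Retain $B^*$ and all the padding examples, at cost less than $N\le n^\epsilon$. In the numerator of (7), the term for $B^*$ is at most $-\frac3{16}(4dn)^{-d^2}$. Every other nonzero term involves a padding example. With $U=\max\{1,\max_i|t_i|\}$, these terms total at most
$$\eta^2n^d(dU+1)^2(2U)^{d^2}.$$
So a rational $\eta$ of $O(d^2\log(nU))$ bits, chosen without knowing $B^*$, makes $\beta_1<0$. Hence $k^*\le n^\epsilon$. For the variant that asks for $\beta_1=0$, decrease the weights on $B^*$ continuously to zero. At the end $\beta_1>0$, so $\beta_1=0$ occurs along the way, at cost at most $N$.

The construction takes polynomial time, and $n=N^{O(1)}$. An algorithm running in time $n^{o(d)}$ would therefore contradict Theorem 13. ∎

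## 5 Directions for future work

Three questions remain. First, we obtain the optimal error in time $n^{O(d^5)}$, and the optimal exponent with error $d-1$. We do not know whether one algorithm can achieve both. Second, Corollary 8 treats significance only fractionally. Our rounding arguments use the linearity of the conclusion in $\beta$, and we do not know how well the integral problem for significance can be approximated. Finally, our algorithms are not practical as stated. Since Theorem 14 excludes much faster algorithms for arbitrary data, it would be useful to find efficiently checkable conditions under which an error of one example is attainable in nearly linear time.
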